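# ON THE SUPEREFFICIENT ESTIMATION OF VARIANCE FOR GAUSSIAN PROCESSES OF FINITE RANGE

Claude

*Autonomous unpublished manuscript*

A zero-mean stationary Gaussian process on $\mathbb R^d$ is observed on an increasingly fine grid in a cube of increasing side $\lambda$. All that is known of its covariance is that it is continuous and vanishes at distances of $T$ or more. We ask when the variance can be estimated, locally uniformly, with mean squared error of smaller order than $\lambda^{-d}$. For isotropic covariances and $d\le3$, this is possible exactly when the covariance lies on an extreme ray of the cone of isotropic covariances with that support. The triangular, circular and spherical models of range $T$, in one, two and three dimensions respectively, are examples. A single, exactly unbiased estimator is superefficient at all such points. For $d=1$ it attains the local minimax constant, which we compute, at every covariance in the class. At extreme points whose spectrum has a power-law envelope, and on sufficiently fine grids, the optimal mean squared error is of order $\lambda^{-d-1}$, and the same estimator attains it up to a logarithmic factor.

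*AMS subject classifications.* Primary 62G05, 62M15; secondary 42A82, 62M40.

*Key words and phrases.* Compact support, convergence rate, covariance, extreme ray, positive semidefinite, spherical model, superefficiency, variance.

## 1. Introduction

If a stationary process with short memory is observed in an interval of length $\lambda$, the sample variance $\hat\sigma^2$ typically has an error of size $\lambda^{-1/2}$, however densely the interval is sampled. Hall, Fisher and Hoffmann (1994) showed that a kernel estimator $\hat\rho$ attains this rate for the covariance function $\rho$. See Hall and Patil (1994) for random fields, and Bilchouris and Olenko (2024) for a survey. Hall, Fisher and Hoffmann also asserted, in their formula (3.2) and Remark 3.2, that $\hat\rho(0)$ can be "superefficient," with error $o(\lambda^{-1/2})$, because it uses products of observations at distinct times.

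That assertion is not correct. Take $n$ equally spaced points, $\lambda=n^{3/4}$ and bandwidth $n^{-1/3}$, as their conditions permit. The bandwidth is of smaller order than the spacing, so $\hat\rho(0)=\hat\sigma^2$ for large $n$. [The terms with $i_1=j_1\ne i_2=j_2$ in their (4.17) are not negligible.]

The assertion nevertheless raises a question. In the second part of their theory, the same authors assume that $\rho$ vanishes beyond a known distance $T$. Given this knowledge and nothing else, is there any covariance at which some estimator of variance is superefficient? We show that for Gaussian processes there are such covariances, and we find all of them.

The useful products turn out to be those of distant observations. When $|s-t|\ge T$, the product $X(s)X(t)$ has mean zero, so any linear combination of such products can be subtracted from $\hat\sigma^2$ without causing bias. In $\mathbb R^d$ this reduces the asymptotic variance from $2\lambda^{-d}\int\rho^2$ to $\lambda^{-d}V(\rho)$, where

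$$
V(\rho)=2\,\operatorname{dist}^2\Big(\rho,\ \overline{\operatorname{span}}\{\rho(\cdot-s):|s|\ge T\}\Big) \tag{1.1}
$$

and distance is measured in $L^2(\mathbb R^d)$. We construct an unbiased estimator that achieves this reduction on a regular grid without knowledge of $\rho$, and show that for $d=1$ it cannot be improved.

For isotropic $\rho$ and $d\le3$, we prove that superefficiency is possible if and only if $\rho$ cannot be written as a sum of two nonproportional isotropic covariances of range at most $T$. Thus the question is decided by positive semidefiniteness, the other theme of Hall, Fisher and Hoffmann's paper. The equivalence fails for $d=4$. Under a condition on the tail of the spectrum, and on fine enough grids, the optimal error at an extreme covariance is of size $\lambda^{-(d+1)/2}$. On the line this is the square of the usual rate.

Several of the ingredients have precedents. For discrete-time moving averages, Walker (1961) used sample correlations beyond the order of the process to improve those within it; see also Mentz (1977). Porat (1987) and Kakizawa and Taniguchi (1994) studied when sample covariances are efficient in parametric models. That a spectral zero can accelerate estimation is known from the first-order moving average with a unit root, whose coefficient is estimable at rate $n^{-1}$ [Sargan and Bhargava (1983) and Davis and Dunsmuir (1996)]. In those settings the variance itself is never estimable faster than the usual rate, because the information about a scale factor is proportional to the length of the record.

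For dense sampling, Castruccio (2026) gives a general efficiency theory. It concerns parametric families on a fixed domain with spectra asymptotic to a power, which excludes the covariances found here. Our estimator is a version of minimum variance quadratic unbiased estimation [Rao (1971); see Stein (1987) for variograms], with a nonparametric pilot. The connection between extreme rays and real zeros of the spectrum is not new; see Jaming, Matolcsi and Révész (2009), Theorem 3.2. Its statistical meaning, and the rates that go with it, appear not to have been noticed.

Section 2 treats an example by elementary methods. Section 3 states the general results, and Section 4 contains their proofs.

## 2. An explicit example

Throughout, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|$ is the operator norm of a matrix or the $L^2$ norm of a function.

Let $d=T=1$. Suppose that we observe $X_i=X(i/q)$ for $1\le i\le n=3Jq$, where $q$ and $J$ are integers, so that $\lambda=3J$. Put

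$$
\xi_i=\sum_{j=0}^{J-1}(1-j/J)(X_{i+(j+1)q-1}-X_{i+(j+1)q}),\qquad
\zeta_k=\sum_{j=0}^{J-1}(1-j/J)(X_{k-jq}-X_{k-jq-1}).
$$

Let $a_{ik}$ equal $3/n$ times the number of $l\in(n/3,2n/3]$ for which both $i$ and $k$ lie in $(l-q,l]$, and define

$$
S=\frac3n\sum_{n/3<l\le 2n/3}X_l^2-2\sum_{i>k}a_{ik}\,\xi_i\zeta_k .
$$

For $i>k$, the observations in $\xi_i$ are at least one time unit later than those in $\zeta_k$. Hence $S$ is unbiased for the variance of every zero-mean stationary process whose covariance vanishes for $|t|\ge1$.

Now let $X$ be Gaussian with the triangular covariance $\sigma^2(1-|t|)_+$. Then $X_l=e_l+\dots+e_{l-q+1}$, where the $e_i$ are independent $N(0,\sigma^2/q)$. Summation by parts gives $\zeta=(I-P)e$ and $\xi=(I-P^{\mathsf T})e$, where $(Pe)_k=J^{-1}\sum_{j=1}^Je_{k-jq}$. Writing $A$ for the strictly lower triangular part of $(a_{ik})$, we obtain

$$
S=\sum_i a_{ii}e_i^2+2e^{\mathsf T}\{PA+(I-P)AP\}e .
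$$

Each row and column of $A$ is supported on fewer than $q$ consecutive indices, so $\|PA\|_F^2=\|AP\|_F^2=\|A\|_F^2/J$. Also $\|P\|\le1$, $a_{ik}\le1/J$ and $\|A\|_F^2\le2q^2/J$. The two terms of $S$ therefore have variances at most $12\sigma^4/n$ and $144\sigma^4/J^2$, and

$$
\operatorname{var}(S)=O(n^{-1}+\lambda^{-2}).
$$

When $n^{1/2}\le\lambda=o(n)$, the estimator converges as fast as if the $n$ observations were independent, although adjacent ones have correlation tending to 1.

## 3. Asymptotic theory

Fix $T>0$. Let $\mathcal C$ be the class of nonzero, real, continuous, positive semidefinite functions on $\mathbb R^d$ that vanish for $|t|\ge T$. We assume that $X$ is stationary and Gaussian, with mean zero and covariance $\rho\in\mathcal C$. It is observed at the $n$ points of a cubic grid of spacing $\Delta$ in $(0,\lambda]^d$, so that $n=(\lambda/\Delta)^d$. As $n\to\infty$ we require

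$$
\lambda\to\infty,\qquad \Delta\to0,\qquad \log n=O(\log\lambda). \tag{3.1}
$$

Write $g^\dagger(\theta)=\int g(t)e^{i\theta\cdot t}\,dt$. Let $f=\rho^\dagger$ be the spectrum and $t_0=\sup\{|t|:\rho(t)\ne0\}$ the range. If $\rho$ is isotropic, as it always is when $d=1$, we regard $f$ as a function of $r=|\theta|$. It then extends to an even entire function of exponential type $t_0$. Conversely, by the Paley–Wiener theorem, an even entire function $g$ of type at most $T$ with $\int_0^\infty|g(r)|r^{d-1}dr<\infty$ is the transform of a continuous isotropic function vanishing for $|t|\ge T$.

To exclude superefficiency of the Hodges kind, we assess a sequence $S$ of estimators by

$$
R(S,\rho)=\lim_{\eta\to0}\ \limsup_{n\to\infty}\ \sup_{\rho'\in\mathcal C:\ \sup|\rho'-\rho|\le\eta}\lambda^dE_{\rho'}\{S-\rho'(0)\}^2 .
$$

We call $S$ *superefficient at* $\rho$ if $R(S,\rho)=0$.

Our estimator is defined as follows. Let $\ell$ be the multiple of $\Delta$ nearest to $\lambda(\log n)^{-5/d}$. A *block* is a cube of $p=(\ell/\Delta)^d$ grid points, and a *double block* is a cube of twice that side. Choose $M=\lceil(\log n)^4\rceil$ double blocks and $N\sim(\lambda/\ell)^d$ blocks, all at distance at least $T$ from one another. This is possible for large $n$, by (3.1).

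In each double block, slide a block through the $p$ positions obtained from one corner by shifts in $\{0,\Delta,\dots,\ell-\Delta\}^d$. Let $\hat\Sigma$ be the average of $xx^{\mathsf T}$ over the $Mp$ data vectors $x$ so obtained.

Let $t_1,\dots,t_p$ be the points of a block, and let $\mathcal Q$ be the set of symmetric $p\times p$ matrices $Q$ such that

$$
\operatorname{tr}Q=1,\qquad Q_{ij}=0\ \text{ if }\ 0<|t_i-t_j|<T,\qquad |Q_{ij}|\le n. \tag{3.2}
$$

Let $\hat Q$ minimize $\operatorname{tr}(Q\hat\Sigma Q\hat\Sigma)$ over $\mathcal Q$, with ties broken by smallest Frobenius norm. This is a convex quadratic program. Finally, with $x_1,\dots,x_N$ denoting the data vectors of the $N$ blocks, put

$$
\tilde\sigma^2=N^{-1}\sum_{j=1}^Nx_j^{\mathsf T}\hat Qx_j .
$$

**THEOREM 3.1.** *Assume* (3.1). *For every $d\ge1$ and $\rho\in\mathcal C$, the estimator $\tilde\sigma^2$ is unbiased for $\rho(0)$, and $R(\tilde\sigma^2,\rho)\le V(\rho)$.*

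*If $d=1$, then $R(S,\rho)\ge V(\rho)$ for every sequence of estimators $S$. In that case $V(\rho)$ is four times the squared norm of the projection of $\rho$, in $L^2(0,\infty)$, onto the closed span of $L^2(0,T-t_0)$ and the functions $t^je^{i\zeta t}$. Here $\zeta$ runs through the zeros of $f$ with $\operatorname{Im}\zeta>0$, and $j\ge0$ is less than the multiplicity of $\zeta$.*

REMARK 3.1. Let $d=1$. By (1.1), $V(\rho)=2\int\rho^2$ if and only if $\rho*\rho$ vanishes for $|t|\ge T$. The sample variance is therefore efficient precisely when $T\ge2t_0$. Any bound on the range that is correct to within a factor of less than 2 carries information about the variance.

REMARK 3.2. If $d=1$ and all zeros of $f$ are real, then

$$
V(\rho)=2\int_{|t|<T-t_0}\rho(t)^2\,dt .
$$

Thus the gain found in Section 2 is lost only gradually as the range is overstated. For the triangular covariance and $T=1.1\,t_0$, the asymptotic variance of $\tilde\sigma^2$ is 27.1% of that of $\hat\sigma^2$.

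Call an isotropic $\rho\in\mathcal C$ *extreme* if, whenever $\rho=\rho_1+\rho_2$ with $\rho_1,\rho_2\in\mathcal C$ isotropic, both terms are multiples of $\rho$. Our main result is the following.

**THEOREM 3.2.** *Assume* (3.1), *let $d\le3$ and let $\rho\in\mathcal C$ be isotropic. The following are equivalent:*

(a) *some sequence of estimators is superefficient at $\rho$;*

(b) *$\tilde\sigma^2$ is superefficient at $\rho$;*

(c) *$\rho$ is extreme;*

(d) *$t_0=T$ and all zeros of the entire function $f$ are real.*

REMARK 3.3. The triangular ($d=1$), circular ($d=2$) and spherical ($d=3$) models of range $T$ have spectra proportional to $r^{-d}J_{d/2}(Tr/2)^2$, where $J_\nu$ is the Bessel function. They all satisfy (d). So does the twice differentiable covariance on the line with spectrum $\cos^2(Tr/2)/(\pi^2-T^2r^2)^2$. The family is infinite-dimensional, since any finite number of pairs $\pm z$ of double zeros can be moved along the real axis.

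REMARK 3.4. For $d\le3$, an isotropic $\rho\in\mathcal C$ with strictly positive spectrum never admits superefficiency, because $f$ has infinitely many zeros and none is real. Some knowledge of the range is also essential: by (d), superefficiency at $\rho$ is destroyed if the model is enlarged by increasing $T$.

REMARK 3.5. The restriction on $d$ cannot be removed. In $\mathbb R^4$, the covariance with spectrum $(1+r^2)r^{-8}J_2(Tr/4)^4$ is not extreme, yet $\tilde\sigma^2$ is superefficient there. See the end of Section 4.2.

We turn next to the rate of convergence at an extreme point. Theorem 3.2 of Hall, Fisher and Hoffmann concerns spectra that decrease like a power. We adapt that condition so as to allow zeros: for some $\alpha>d$ and $b>0$,

$$
(1+r)^\alpha\max_{|x-r|\le b}f(x)\quad\text{is bounded away from 0 and }\infty\text{ for }r\ge0. \tag{3.3}
$$

All the examples in Remark 3.3 satisfy (3.3).

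Let $\Omega(\rho)$ be the covariance matrix of the $n$ observations, and put

$$
\mathcal N=\{\rho'\in\mathcal C:\ \Omega(\rho')\preceq2\,\Omega(\rho)\},
$$

where $\preceq$ is the positive semidefinite order. This neighbourhood of $\rho$ consists of the covariances under which no linear function of the data has its variance more than doubled.

**THEOREM 3.3.** *Let $d\le3$, and let $\rho$ be extreme and satisfy* (3.3). *There exists $\kappa=\kappa(\rho)>0$ such that, if* (3.1) *holds and $\Delta\le\lambda^{-\kappa}$, then*

$$
\inf_S\ \sup_{\rho'\in\mathcal N}E_{\rho'}\{S-\rho'(0)\}^2\asymp\lambda^{-d-1}, \tag{3.4}
$$

*where the infimum is over all estimators. This order is attained by a quadratic form that depends on $\rho$ but is unbiased throughout $\mathcal C$. The estimator $\tilde\sigma^2$, which does not depend on $\rho$, satisfies*

$$
\sup_{\rho'\in\mathcal N}E_{\rho'}\{\tilde\sigma^2-\rho'(0)\}^2=O\{\lambda^{-d-1}(\log\lambda)^{5/d}\}. \tag{3.5}
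$$

REMARK 3.6. The proofs of all our lower bounds apply to arbitrary finite sets of points in $[0,\lambda]^d$, so no other design can improve on them. The upper bounds use the grid, the known mean and the Gaussian assumption. We have not determined whether (3.3) is needed for (3.4), or whether the logarithm in (3.5) can be removed.

## 4. Proofs

### 4.1. Proof of Theorem 3.1

If $x$ is $N(0,\Sigma)$ and $Q$ is symmetric, then $x^{\mathsf T}Qx$ has variance $v(Q,\Sigma)=2\operatorname{tr}(Q\Sigma Q\Sigma)$. We shall use the inequalities

$$
v(Q,\Sigma)\le2\|Q\Sigma\|_F^2,\qquad v(Q,\Sigma')\le a^2v(Q,\Sigma)\quad\text{if }0\preceq\Sigma'\preceq a\Sigma. \tag{4.1}
$$

The second follows on replacing one factor $\Sigma'$ at a time. Below, $\Sigma$ is the covariance matrix of a block. Both $\Sigma$ and $\Omega(\rho)$ are nonsingular, since $f>0$ almost everywhere.

The subspace in (1.1) is the closure of the set of functions $\rho*c$ with $c$ smooth and compactly supported in $\{|t|>T\}$. Its orthogonal complement is

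$$
\mathcal H=\{U\in L^2(\mathbb R^d):\ (\rho*U)(t)=0\text{ for }|t|\ge T\}.
$$

Thus $V(\rho)=2\|\Pi\rho\|^2$, where $\Pi$ is the projection onto $\mathcal H$.

*Step* (i): *The pilot $\hat\Sigma$.* Fix a double block, with sliding data vectors $x_s$. Let $Z$ be the $p\times p$ Gaussian matrix with columns $\Sigma^{-1/2}x_s$. Then $E(ZZ^{\mathsf T})=pI$. We claim that, once $\ell\ge T$,

$$
\|E(Z^{\mathsf T}Z)\|\le5^dp. \tag{4.2}
$$

Let $F(\omega)=\sum_j\rho(\Delta j)e^{-ij\cdot\omega}\ge0$. For $b\in\mathbb C^p$ let $\hat b(\omega)=\sum_jb_je^{ij\cdot\omega}$, with $j$ running over the integer coordinates of a block. Then $F|\hat b|^2$ is a nonnegative trigonometric polynomial with at most $5^dp$ terms and with mean $b^*\Sigma b$. Each coefficient is bounded in modulus by the mean, so $F|\hat b|^2\le5^dp\,b^*\Sigma b$.

Maximizing over $b$ at fixed $\omega$ gives $F\sum_k|\hat b_k|^2\le5^dp$, where $b_1,\dots,b_p$ are the columns of $\Sigma^{-1/2}$. Hence, for $a\in\mathbb R^p$,

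$$
E|Za|^2=(2\pi)^{-d}\int_{[-\pi,\pi]^d}F\sum_k|\hat b_k|^2\,|\hat a|^2\le5^dp\,|a|^2,
$$

which proves (4.2).

We now use two inequalities of Tropp (2012), Theorems 1.5 and 1.1. First, if $Z$ is a centred Gaussian $p\times p$ matrix, and $E(ZZ^{\mathsf T})$ and $E(Z^{\mathsf T}Z)$ have norms at most $s^2$, then $P(\|Z\|\ge x)\le2p\exp(-x^2/2s^2)$. Second, suppose that $M$ independent, identically distributed, positive semidefinite $p\times p$ matrices have norms at most $K$, and that the eigenvalues of their expectation lie in $[\mu,1]$. Then, for $0<\epsilon<1$, the eigenvalues of their average lie in $[(1-\epsilon)\mu,1+\epsilon]$ except with probability at most $2p\exp(-M\mu\epsilon^2/3K)$.

The matrix $\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$ is the average of $M$ independent copies of $Y=ZZ^{\mathsf T}/p$, and $EY=I$. By (4.2) and the first inequality, $P(\|Y\|\ge y)\le2p\exp\{-y/(2\cdot5^d)\}$. Replace $Y$ by 0 whenever $\|Y\|>K=(\log n)^2$. This changes its expectation by $o(n^{-1})$, and changes one of the $M$ copies with probability $o(n^{-8})$.

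Apply the second inequality with $\epsilon=(\log n)^{-1/4}$, so that $M\epsilon^2/K\ge(\log n)^{3/2}$. It follows that, uniformly in $\rho\in\mathcal C$,

$$
P\{(1-2\epsilon)\Sigma\preceq\hat\Sigma\preceq(1+2\epsilon)\Sigma\}=1-o(n^{-8}). \tag{4.3}
$$

*Step* (ii): *Mean and variance of $\tilde\sigma^2$.* The vectors $x_1,\dots,x_N$ are independent of one another and of $\hat Q$. By (3.2), $\operatorname{tr}(Q\Sigma)=\rho(0)$ for all $Q\in\mathcal Q$. Thus $\tilde\sigma^2$ is unbiased conditionally on $\hat Q$, and its variance is $N^{-1}Ev(\hat Q,\Sigma)$.

Put $B(\rho)=\min_{Q\in\mathcal Q}v(Q,\Sigma)$. On the event in (4.3), two applications of (4.1) give $v(\hat Q,\Sigma)\le\{(1+2\epsilon)/(1-2\epsilon)\}^2B(\rho)$. In every case $v(\hat Q,\Sigma)\le2\|\hat Q\|_F^2\|\Sigma\|^2\le2n^6\rho(0)^2$. Therefore, uniformly in $\rho\in\mathcal C$,

$$
\operatorname{var}(\tilde\sigma^2)\le\{1+o(1)\}(\ell/\lambda)^dB(\rho)+o(n^{-2})\rho(0)^2. \tag{4.4}
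$$

*Step* (iii): *The upper bound.* Let $c$ be real, even, smooth and compactly supported in $\{|t|>T\}$. Put

$$
Q_{ij}=p^{-1}\{\delta_{ij}-\Delta^dc(t_i-t_j)\},
$$

so that $Q\in\mathcal Q$ for large $n$. Let $\Sigma'$ correspond to $\rho'\in\mathcal C$, where $\sup|\rho'-\rho|\le\eta\le1$. The $(i,j)$th entry of $pQ\Sigma'$ is

$$
\rho'(t_i-t_j)-\Delta^d\sum_lc(t_i-t_l)\rho'(t_l-t_j).
$$

It is uniformly bounded, and vanishes when $|t_i-t_j|$ exceeds a constant. Unless $t_i$ is within a fixed distance of the boundary of the block, it equals $(\rho-\rho*c)(t_i-t_j)+O(\eta)+o(1)$. Since $\ell^d=p\Delta^d$, (4.1) yields

$$
\ell^dB(\rho')\le2\|\rho-\rho*c\|^2+O(\eta)+o(1).
$$

By convexity, restricting $c$ to be even does not change the infimum of $\|\rho-\rho*c\|$. Hence (4.4) implies $R(\tilde\sigma^2,\rho)\le V(\rho)$.

*Step* (iv): *A bound on information.* Consider a family $\rho_\delta\in\mathcal C$, polynomial in $\delta$, and let a dot denote differentiation in $\delta$. The Fisher information in the sample is $\mathcal I(\delta)=\frac12\|\Omega^{-1/2}\dot\Omega\,\Omega^{-1/2}\|_F^2$, where $\Omega=\Omega(\rho_\delta)$. The van Trees inequality [Gill and Levit (1995)], with a squared-cosine prior, states that for every estimator $S$,

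$$
\sup_{|\delta|\le a}E_\delta\{S-\rho_\delta(0)\}^2\ge
\frac{\inf_{|\delta|\le a}\dot\rho_\delta(0)^2}{\sup_{|\delta|\le a}\mathcal I(\delta)+\pi^2/a^2}. \tag{4.5}
$$

We bound $\mathcal I$ by comparison with a periodic process, a device also used in Remark 3.7 of Hall, Fisher and Hoffmann. Let $L\ge\lambda+T$, $f_\delta=\rho_\delta^\dagger$ and $\theta_k=2\pi k/L$ for $k\in\mathbb Z^d$. We claim that

$$
\text{if}\quad\dot\rho_\delta(t)=L^{-d}\sum_ku_kf_\delta(\theta_k)e^{-i\theta_k\cdot t}\ \text{ on }[-\lambda,\lambda]^d,\quad\text{then}\quad2\mathcal I(\delta)\le\sum_k|u_k|^2. \tag{4.6}
$$

Indeed, the $L$-periodization of $\rho_\delta$ agrees with $\rho_\delta$ on $[-\lambda,\lambda]^d$. It is continuous and has nonnegative Fourier coefficients $L^{-d}f_\delta(\theta_k)$, which are therefore summable. Put $A_{jk}=\{L^{-d}f_\delta(\theta_k)\}^{1/2}e^{-i\theta_k\cdot t_j}$, with $t_j$ running over all observation points. Then $\Omega=AA^*$ and $\dot\Omega=A\operatorname{diag}(u_k)A^*$. Since $\|\Omega^{-1/2}A\|=1$, (4.6) follows.

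Call a nonzero, real, even $U\in\mathcal H$ *admissible* if $u=U^\dagger$ is continuous and is $O(|\theta|^{-\beta})$ at infinity for some $\beta>d/2$. For such $U$, the function $\rho_\delta=\rho+\delta\,\rho*U$ has spectrum $f(1+\delta u)$, and belongs to $\mathcal C$ for small $|\delta|$. Periodizing $\rho*U$ shows that (4.6) applies with $L=\lambda+T$ and $u_k=u(\theta_k)/\{1+\delta u(\theta_k)\}$.

Take $a=\lambda^{-d/4}$. Convergence of Riemann sums gives $2\mathcal I(\delta)\le\{1+o(1)\}\lambda^d\|U\|^2$ for $|\delta|\le a$. Also $\dot\rho_\delta(0)=\langle\rho,U\rangle$. By (4.5), for every $S$ and every admissible $U$,

$$
R(S,\rho)\ge2\langle\rho,U\rangle^2/\|U\|^2. \tag{4.7}
$$

*Step* (v): *The case $d=1$.* We use standard facts about the Hardy spaces $H^q$ of the upper half-plane; see Garnett (1981). The function $e^{iTz}f(z)$ belongs to $H^2\cap H^\infty$. Since $f$ is even, entire and of type $t_0$, the inner factor of this function is

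$$
\Theta(z)=e^{i(T-t_0)z}\mathcal B(z), \tag{4.8}
$$

where $\mathcal B$ is the Blaschke product of the zeros of $f$ in the upper half-plane.

The translates $\rho(\cdot-s)$ with $s\ge T$ lie in $L^2(0,\infty)$. By the Beurling–Lax theorem, the transform of their closed span is $\Theta H^2$. The translates with $s\le-T$ are their reflections. Therefore $\mathcal H$ is the orthogonal sum of a space $\mathcal K\subset L^2(0,\infty)$ and its reflection, where $\mathcal K^\dagger=H^2\ominus\Theta H^2$.

With $\tau=T-t_0$, we have

$$
H^2\ominus\Theta H^2=(H^2\ominus e^{i\tau z}H^2)\oplus e^{i\tau z}(H^2\ominus\mathcal BH^2).
$$

The first summand is the transform of $L^2(0,\tau)$. The space $H^2\ominus\mathcal BH^2$ is spanned by the functions $(z-\bar\zeta)^{-j-1}$, with $\zeta$ and $j$ as in the theorem. The zeros are symmetric under $\zeta\mapsto-\bar\zeta$, so $\mathcal K$ is the space described there. This proves the formula for $V(\rho)$.

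Finally, the reproducing kernels $\{1-\overline{\Theta(w)}\Theta(z)\}/(z-\bar w)$, for $\operatorname{Im}w>0$, span a dense subspace of $\mathcal K^\dagger$. On the real line they are $O(|z|^{-1})$ at infinity, and they are continuous because the zeros of $\Theta$ have no finite accumulation point. Taking real and even parts of an element of $\mathcal H$ preserves membership of $\mathcal H$ and these two properties of its transform. Hence $\Pi\rho$, which is real and even, is either zero or a limit of admissible functions. Now (4.7) gives $R(S,\rho)\ge2\|\Pi\rho\|^2=V(\rho)$. □

### 4.2. Proof of Theorem 3.2

Clearly (b) implies (a).

Suppose that (d) fails. We construct an isotropic admissible $U$ with $u=U^\dagger\ge0$. If $t_0<T$, take $U=\chi*\chi$, where $\chi\ne0$ is real, smooth, isotropic and supported in the ball of radius $(T-t_0)/2$. If $f$ has a nonreal zero $\zeta$, take

$$
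u(r)=\begin{cases}(r^2+|\zeta|^2)^{-1},&\text{if }\operatorname{Re}\zeta=0,\\ \{(r^2-\zeta^2)(r^2-\bar\zeta^2)\}^{-1},&\text{otherwise.}\end{cases}
$$

Then $fu$ is even, entire and of type at most $T$, so $U\in\mathcal H$ by the Paley–Wiener theorem. The decay condition holds because $2>d/2$.

In each case $\langle\rho,U\rangle=(2\pi)^{-d}\int fu>0$, so (a) fails by (4.7). Moreover $\rho$ is the average of the two covariances $\rho\pm\delta\,\rho*U$ for small $\delta$, and $u$ is not constant. Thus (c) fails too.

Now suppose that (d) holds. Formula (4.8) is valid for the radial spectrum in any dimension, and shows that $e^{iTz}f(z)$ is outer. Let $g$ be the transform of a real, continuous, isotropic function vanishing for $|t|\ge T$. Then $e^{iTz}g(z)\in H^\infty$, so $g/f$ is the quotient of a bounded analytic function by an outer function. By Smirnov's theorem, such a quotient belongs to $H^q$ whenever its boundary values belong to $L^q(\mathbb R)$. Since $g/f$ is real on the real axis, we conclude that

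$$
g/f\in L^\infty(\mathbb R)\ \Rightarrow\ g/f\text{ is constant},\qquad g/f\in L^2(\mathbb R)\ \Rightarrow\ g=0. \tag{4.9}
$$

If $\rho=\rho_1+\rho_2$ as in the definition of extremality, then $0\le\rho_1^\dagger/f\le1$. The first implication in (4.9) gives (c).

To prove (b), note that $\mathcal H$ is invariant under orthogonal transformations, so $U=\Pi\rho$ is real and isotropic. Its transform is $u=g/f$, where $g=(\rho*U)^\dagger$. Thus $u$ is an even meromorphic function with $\int_0^\infty u^2r^{d-1}dr<\infty$. This rules out real poles other than 0. It also rules out a pole at 0, which would have order at least 2, because $d\le3$. Hence $u\in L^2(\mathbb R)$, and $u=0$ by (4.9). So $V(\rho)=0$, and (b) follows from Theorem 3.1. □

To verify Remark 3.5, write the spectrum there as $f=f_0+r^2f_0$, which shows that the covariance is not extreme. The function $f_0$ has type $T$ and only real zeros, and $f_0(0)>0$. Define $u$ and $g$ as in the last paragraph. Again $u$ has no real poles, and now $\int_0^\infty u^2r^3dr<\infty$. The function $u_1=(1+z^2)u=g/f_0$ therefore satisfies $u_1/(z+i)\in H^2$, by Smirnov's theorem. Being real on the axis, $u_1$ is constant. Since $(1+r^2)^{-1}\notin L^2(\mathbb R^4)$, the constant is zero, and $V(\rho)=0$.

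### 4.3. Proof of Theorem 3.3

Here $C$ denotes a positive constant depending only on $\rho$, not necessarily the same at each appearance, and $z=x+iy$. Let $D(z)$ be the smaller of 1 and the distance from $z$ to the nearest zero of $f$. Let $0<\varepsilon\le1$.

*Step* (i): *Estimates for $f$.* By Theorem 3.2 and Hadamard's theorem, $f(z)=Cz^{2j}\prod_k(1-z^2/z_k^2)$ with real $z_k$. Hence $|f(x+iy)|$ increases with $y\ge0$.

By (3.3) and the Phragmén–Lindelöf principle, $F(z)=e^{iTz}(z+i)^\alpha f(z)$ is bounded for $y\ge0$. Thus $\log(C/|F|)$ is positive and harmonic for $y>0$. By (3.3) and the monotonicity just noted, within distance $b$ of any point of the line $y=1$ there is a point of that line where this harmonic function is at most a constant. By Harnack's inequality it is bounded on the whole line.

On $y>1$ it is therefore the sum of a bounded function and a nonnegative multiple of $y$. The multiple is zero, since $f$ has type exactly $T$. We have shown that

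$$
|f(z)|\le Ce^{T|y|}(1+|z|)^{-\alpha}\ \text{ for all }z,\qquad
|f(z)|\ge C^{-1}e^{Ty}(1+|z|)^{-\alpha}\ \text{ for }y\ge1. \tag{4.10}
$$

In particular, $|f|\le C|f(x+i)|$ on the disc of radius 8 about $x+i$. By Jensen's formula, the concentric disc of radius 4 contains at most $C$ zeros. On the disc of radius 2, $f'/f$ differs by at most $C$ from the sum of $(z-z_k)^{-1}$ over those zeros [Titchmarsh (1986), Section 3.9, Lemma $\alpha$]. Hence every unit interval contains at most $C$ zeros, and

$$
|f'(z)/f(z)|\le C/D(z),\qquad 0\le y\le1. \tag{4.11}
$$

In this strip $D(x+iy)\ge\max\{y,D(x)\}$. Integrating (4.11) vertically gives

$$
|f(x+iy)|\le(y/\varepsilon)^C|f(x+i\varepsilon)|\qquad\text{for }\varepsilon\le y\le1, \tag{4.12}
$$

$$
|f(x+i\varepsilon)/f(x)-1|\le C\varepsilon/D(x)\qquad\text{if }D(x)\ge\varepsilon. \tag{4.13}
$$

Furthermore, for all real $x$ and $x'$,

$$
f(x')\le C(1+|x-x'|/\varepsilon)^C\,|f(x+i\varepsilon)|. \tag{4.14}
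$$

If $|x-x'|>1$, this follows from (4.10) and (4.12) with $y=1$. Otherwise put $y=\max(\varepsilon,|x-x'|)$. Monotonicity and horizontal integration of (4.11) give $f(x')\le|f(x'+iy)|\le C|f(x+iy)|$, and (4.12) applies.

*Step* (ii): *A Cauchy integral.* Put $g(x)=|x|^{d-1}f(x)$ and

$$
G(z)=\frac1{2\pi i}\int_{-\infty}^\infty\frac{g(s)}{s-z}\,ds,\qquad
\tilde g(x)=\text{p.v.}\int_{-\infty}^\infty\frac{g(s)}{x-s}\,ds .
$$

By (4.10) and Cauchy's estimates, $g$ is Lipschitz and $|g|+|g'|\le C(1+|x|)^{-1-(\alpha-d)}$. Hence $G$ is analytic for $y>0$, and extends to a bounded continuous function on $y\ge0$ with boundary values $\frac12g+\frac i{2\pi}\tilde g$.

The function $\tilde g$ is odd. As $x\to\infty$, the part of its defining integral over $|s|>x/2$ is $O(x^{-1-(\alpha-d)}\log x)$. Dominated convergence on the remaining part gives

$$
x\tilde g(x)\to\int g>0. \tag{4.15}
$$

Near the origin $\tilde g$ is Hölder continuous of order $\frac12$, being the Hilbert transform of a Lipschitz function. When $d=3$ it is continuously differentiable, since $g$ is then smooth. As $\tilde g(0)=0$, in each of the cases $d=1,2,3$ we obtain

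$$
r^{1-d}|G(r)|^2\le C(1+r)^{-2},\qquad r>0. \tag{4.16}
$$

*Step* (iii): *The weights for distant products.* Fix an integer $\nu\ge\alpha+3$, and define

$$
k(z)=\frac1{f(z+i\varepsilon)(1-i\varepsilon z)^\nu},\qquad
\psi(\theta)=2r^{1-d}\operatorname{Re}\{G(r)k(r)\},\quad r=|\theta| .
$$

For $y\ge0$ we have $|1-i\varepsilon z|\ge\varepsilon|z+i|$. So by (4.10) and (4.12), $k$ is analytic there and

$$
|k(z)|\le C\varepsilon^{-C}e^{-Ty}(1+|z|)^{-3}. \tag{4.17}
$$

Let $c$ be the real, even function with $c^\dagger=\psi$. By (4.17), $\int(1+|\theta|)|\psi|\le C\varepsilon^{-C}$. Hence both the supremum and the Lipschitz constant of $c$ are at most $C\varepsilon^{-C}$.

Since $(Gk)(-r)=\overline{(Gk)(r)}$, polar coordinates express $c(t)$ as a constant multiple of the average, over unit vectors $\omega$, of

$$
\int_{-\infty}^\infty G(r)k(r)\cos(r\,\omega\cdot t)\,dr .
$$

If $|t|\le T$, the integrand is analytic and $O(|z|^{-3})$ in the upper half-plane, by (4.17). Therefore

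$$
c(t)=0\qquad\text{for }|t|\le T. \tag{4.18}
$$

Next we show that

$$
\int_{\mathbb R^d}\{1-\psi(\theta)\}^2\,|f(|\theta|+i\varepsilon)|^2\,d\theta\le C\varepsilon. \tag{4.19}
$$

Since $2\operatorname{Re}G(r)=r^{d-1}f(r)$, we have $1-\psi=2r^{1-d}\operatorname{Re}\{G(f^{-1}-k)\}$ away from the zeros of $f$. Where $D(r)\ge\varepsilon$, (4.13) therefore gives

$$
|1-\psi|\,|f(r+i\varepsilon)|\le Cr^{1-d}|G(r)|\{\varepsilon/D(r)+\min(1,\varepsilon r)\}.
$$

Where $D(r)<\varepsilon$, the definition of $\psi$ shows that the left side is at most $|f(r+i\varepsilon)|+2r^{1-d}|G(r)|$. By (4.10) and (4.16), the integral in (4.19) is thus at most

$$
C\int_0^\infty(1+r)^{-2}\big[\min\{1,\varepsilon/D(r)\}^2+\min(1,\varepsilon r)^2\big]\,dr .
$$

The first term in brackets has integral at most $C\varepsilon$ over each unit interval, because the number of nearby zeros is bounded. The second contributes at most $C\varepsilon$ in total. This proves (4.19).

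*Step* (iv): *The upper bounds.* Consider the grid points $t_i$ in $(0,\ell]^d$, where for the moment $\ell$ is any large multiple of $\Delta$, and take $\varepsilon=1/\ell$. Let $w(s)=w_0(s/\ell)$, where $w_0$ is a fixed nonzero smooth function supported in the unit cube, with $0\le w_0\le1$. Define

$$
\Gamma(s,s')=w(s)\rho(s-s')-\int c(s-t)w(t)\rho(t-s')\,dt .
$$

By Plancherel's theorem,

$$
\iint\Gamma^2=(2\pi)^{-2d}\iint\{1-\psi(\theta)\}^2\,|w^\dagger(\theta-\theta')|^2f(\theta')^2\,d\theta'\,d\theta .
$$

Now $w^\dagger(\theta)=\ell^dw_0^\dagger(\ell\theta)$, and $w_0^\dagger$ decreases faster than any power. By (4.14), the integral of $|w^\dagger(\theta-\theta')|^2f(\theta')^2$ over $\theta'$ is at most $C\ell^d|f(|\theta|+i\varepsilon)|^2$. So (4.19) yields

$$
\iint\Gamma^2\le C\ell^{d-1}. \tag{4.20}
$$

Define matrices

$$
W=\operatorname{diag}\{w(t_i)\},\qquad \Phi_{ij}=\delta_{ij}-\Delta^dc(t_i-t_j),\qquad Q=W\Phi W/\operatorname{tr}(W^2).
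$$

By (4.18), $Q$ satisfies the first two conditions in (3.2). We have $\operatorname{tr}(W^2)\asymp(\ell/\Delta)^d$ and

$$
\operatorname{tr}\{(W\Phi W\Sigma)^2\}=\operatorname{tr}\{(\Phi W\Sigma W)^2\}\le\|\Phi W\Sigma\|_F^2 .
$$

The $(i,j)$th entry of $\Phi W\Sigma$ is $\Gamma(t_i,t_j)$ with the integral replaced by a Riemann sum. Since $\alpha>d$, $\rho$ is Hölder continuous of some order $\gamma\in(0,1]$. By the bounds on $c$ in Step (iii), the entry differs from $\Gamma(s,s')$ by at most $C\ell^C\Delta^\gamma$, for all $s$ and $s'$ in the grid cells of $t_i$ and $t_j$. Hence

$$
\Delta^{2d}\|\Phi W\Sigma\|_F^2\le2\iint\Gamma^2+C\ell^C\Delta^{2\gamma}.
$$

If $\Delta\le\ell^{-\kappa}$ with $\kappa$ large enough, the last term is bounded and all entries of $Q$ are at most 1 in absolute value. Then (4.20) gives

$$
v(Q,\Sigma)\le C\ell^{-d-1}.
$$

By (4.1), the same bound holds, with $4C$ in place of $C$, under every $\rho'\in\mathcal N$.

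Taking $\ell=\lambda$ produces a quadratic form, unbiased on $\mathcal C$, that attains the upper bound in (3.4). Taking $\ell$ as in the definition of $\tilde\sigma^2$ gives $B(\rho')\le C\ell^{-d-1}$ on $\mathcal N$. Since $\rho'(0)\le2\rho(0)$ there, and $n^{-2}\le\lambda^{-d-1}$, (3.5) follows from (4.4) and (3.1).

*Step* (v): *The lower bound.* We perturb $\rho$ by moving a zero of its spectrum. The function $f$ is not a polynomial, so it has arbitrarily large zeros. By (4.15) we may fix a zero $r_0>0$ with $\tilde g(r_0)\ne0$. It is at least a double zero, since $f\ge0$. For $|\delta|\le r_0^2/2$, the function

$$
f_\delta(r)=f(r)\left(\frac{r^2-r_0^2+\delta}{r^2-r_0^2}\right)^2
$$

is therefore the spectrum of some $\rho_\delta\in\mathcal C$. The variance $\rho_\delta(0)$ is a quadratic in $\delta$, whose derivative at 0 is a positive multiple of

$$
\int_0^\infty\frac{g(r)}{r^2-r_0^2}\,dr=-\frac{\tilde g(r_0)}{2r_0}\ne0 .
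$$

Put $\omega=(r_0^2-\delta)^{1/2}$. Then $(r^2-\omega^2)\dot f_\delta=2f_\delta$, that is, $(-\nabla^2-\omega^2)\dot\rho_\delta=2\rho_\delta$. Since $\dot\rho_\delta$ has compact support, $\dot\rho_\delta=\rho_\delta*U$, where $U$ is twice a fundamental solution of this Helmholtz operator. For $d=1,2,3$, respectively, we may take

$$
U(t)=-\frac{\sin(\omega|t|)}{\omega},\qquad -\frac{Y_0(\omega|t|)}2,\qquad \frac{\cos(\omega|t|)}{2\pi|t|},
$$

where $Y_0$ is the Bessel function of the second kind. In each case $U$ is locally square-integrable, and is $O(|t|^{-(d-1)/2})$ at infinity, uniformly in $\delta$.

Let $L=2(\lambda+T)$. The values of $\rho_\delta*U$ on $[-\lambda,\lambda]^d$ involve $U$ only on $[-L/2,L/2]^d$, so we may replace $U$ by its Fourier series on that cube. Then (4.6) applies, with $u_k=\int_{[-L/2,L/2]^d}U(t)e^{i\theta_k\cdot t}dt$. By Parseval's identity,

$$
2\mathcal I(\delta)\le L^d\int_{[-L/2,L/2]^d}U^2\le K^2,\qquad\text{where }K=C\lambda^{(d+1)/2}.
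$$

In particular $\|\Omega^{-1/2}\dot\Omega\,\Omega^{-1/2}\|\le K$. For each nonzero vector $b$, the derivative of $\log\{b^{\mathsf T}\Omega(\rho_\delta)b\}$ is therefore at most $K$ in absolute value. It follows that, for large $\lambda$, $\rho_\delta\in\mathcal N$ whenever $|\delta|\le a=K^{-1}\log2$. With this choice of $a$, the right side of (4.5) is at least $C^{-1}K^{-2}$, which is the lower bound in (3.4). □

## REFERENCES

BILCHOURIS, A. and OLENKO, A. (2024). On nonparametric estimation of covariograms. arXiv:2408.01628.

CASTRUCCIO, S. (2026). Efficient estimation for Gaussian fields under infill asymptotics: a unified theory. arXiv:2612.19977.

DAVIS, R. A. and DUNSMUIR, W. T. M. (1996). Maximum likelihood estimation for MA(1) processes with a root on or near the unit circle. *Econometric Theory* **12** 1–29.

GARNETT, J. B. (1981). *Bounded Analytic Functions.* Academic, New York.

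GILL, R. D. and LEVIT, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

HALL, P., FISHER, N. I. and HOFFMANN, B. (1994). On the nonparametric estimation of covariance functions. *Ann. Statist.* **22** 2115–2134.

HALL, P. and PATIL, P. (1994). Properties of nonparametric estimators of autocovariance for stationary random fields. *Probab. Theory Related Fields* **99** 399–424.

JAMING, P., MATOLCSI, M. and RÉVÉSZ, SZ. GY. (2009). On the extremal rays of the cone of positive, positive definite functions. *J. Fourier Anal. Appl.* **15** 561–582.

KAKIZAWA, Y. and TANIGUCHI, M. (1994). Asymptotic efficiency of the sample covariances in a Gaussian stationary process. *J. Time Ser. Anal.* **15** 303–311.

MENTZ, R. P. (1977). Estimation in the first order moving average model based on sample autocorrelations. *Ann. Statist.* **5** 1250–1257.

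PORAT, B. (1987). Some asymptotic properties of the sample covariances of Gaussian autoregressive moving-average processes. *J. Time Ser. Anal.* **8** 205–220.

RAO, C. R. (1971). Minimum variance quadratic unbiased estimation of variance components. *J. Multivariate Anal.* **1** 445–456.

SARGAN, J. D. and BHARGAVA, A. (1983). Maximum likelihood estimation of regression models with first order moving average errors when the root lies on the unit circle. *Econometrica* **51** 799–820.

STEIN, M. L. (1987). Minimum norm quadratic estimation of spatial variograms. *J. Amer. Statist. Assoc.* **82** 765–772.

TITCHMARSH, E. C. (1986). *The Theory of the Riemann Zeta-Function*, 2nd ed. Oxford Univ. Press.

TROPP, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

WALKER, A. M. (1961). Large-sample estimation of parameters for moving-average models. *Biometrika* **48** 343–357.
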